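# The Critical Bandwidth for Fitting Multilayer Network Histograms by Label Swapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network histograms are computed by swapping the group labels of vertex pairs to raise a profile likelihood, but their theory assumes oracle labels or a global maximizer. We determine the bandwidths at which the search itself is reliable, in the worst case over starting labels and over multilayer networks with $\alpha$-Hölder graphons, $0<\alpha\le1$, that are bounded away from zero. The critical bandwidth for $n$ vertices is $n^{\alpha/(\alpha+2)}$, which is smaller than the oracle bandwidth $n^{\alpha/(\alpha+1)}$. Polynomially below it, Metropolis swapping at a suitable fixed temperature is consistent in polynomial time from every start, provided that bandwidth times average edge density grows polynomially. No genericity, degree or identifiability condition is needed. Polynomially above it, every temperature admits a network and a start for which the search remains inconsistent for a stretched-exponential time. The greedy search admits such traps at every polynomial bandwidth. The low-temperature traps use polynomially many layers and chosen latent positions.

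*Keywords:* multiplex network, graphon estimation, network histograms, profile likelihood, Metropolis algorithm, metastability

## 1. Introduction

This paper studies the algorithm by which network histograms are fitted. A network histogram divides $n$ vertices into groups of a common size $h$, the bandwidth, and records the edge density between each pair of groups [12]. Song and Olhede [16] extend it to layers that share a vertex set but differ in structure and sparsity. They bound its risk under oracle labels, and they leave open the consistency of the labels found by their greedy swapping search, which is also the search in their software [17].

The main difficulty arises when degrees carry no information. For a regular graphon, a labelling unrelated to the latent positions has nearly equal block densities, so the expected likelihood has no first-order slope there. The same degeneracy can occur inside groups after other features of the network have been found.

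Global optimizers of likelihood and least-squares criteria are well understood [2, 5, 9, 20], but are not known to be computable in polynomial time. Spectral and neighbourhood methods are computable and consistent [4, 21, 22], but do not explain the local searches commonly used to fit blockmodels [8, 13]. For Markov chains, guarantees are available for planted bisection [7] and for Bayesian community detection from a good initialization [23]. The closest work is that of Liu et al. [10]. They show that Glauber dynamics attains weak recovery from any start in the two-community blockmodel, for a fixed quadratic criterion. In the other direction, local search on modularity can be trapped by a decoy partition [1]. None of these results treats the profile likelihood, in which the block probabilities are refitted after every move, over a nonparametric class.

We show that label swapping has a phase transition at $h=n^{\alpha/(\alpha+2)}$ over positive $\alpha$-Hölder graphons. Below this bandwidth, and when the layers are not too sparse, accepting downhill swaps by the Metropolis rule makes the search consistent from every start (Theorem 1). Above it, no temperature works in the worst case over networks with polynomially many layers (Theorem 2 and Corollary 1). The oracle bandwidth of [16] lies on the unfavourable side.

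The proof of Theorem 1 makes no use of mixing. From [10] we take the idea of combining local stationarity with a Hubbard–Stratonovich transformation [6]. We also use the pinning argument of [11, 14], and the self-interaction term familiar from Hartigan's method [18]. To our knowledge two further steps are new. The profile likelihood is linearized exactly, at every temperature, by a skewed 1-stable law. Two replicas of the chain are then swapped in opposite directions, so that the large costs of the two swaps cancel.

Section 2 describes the model, Section 3 the algorithm, and Section 4 the results. Section 5 discusses their limits. The Supplementary Material contains all proofs.

## 2. Background

We write $[n]=\{1,\dots,n\}$ and $\lambda=\log n$. A superscript $\ell$ indicates the layer.

### 2.1 Scaled set of graphons

Let $f^1,\dots,f^L$ be symmetric functions on $[0,1]^2$, let $\rho_1,\dots,\rho_L\in(0,1]$, and let $\xi_1,\dots,\xi_n\in[0,1]$. For $i<j$ and $\ell\in[L]$, the edges $A^\ell_{ij}=A^\ell_{ji}$ are independent Bernoulli variables with means
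$$p^\ell_{ij}=\rho_\ell f^\ell(\xi_i,\xi_j),$$
and $A^\ell_{ii}=0$. The positions are arbitrary and fixed, so the uniform positions of [16] are covered by conditioning. We do not need the normalization $\iint f^\ell=1$. Put $\bar\rho=L^{-1}\sum_\ell\rho_\ell$ and $w_\ell=\rho_\ell/(L\bar\rho)$.

### 2.2 Multi-network histogram

Let $n=hk$. A *labelling* $z\in[k]^n$ uses each label exactly $h$ times. Block $(a,b)$ contains $N_{ab}$ vertex pairs, where $N_{ab}=h^2$ for $a\ne b$ and $N_{aa}=\binom h2$. It has $E^\ell_{ab}$ edges in layer $\ell$ and density $\bar A^\ell_{ab}=E^\ell_{ab}/N_{ab}$. The profile log-likelihood of a set $\mathcal S$ of layers is
$$\mathcal L(z)=\sum_{\ell\in\mathcal S}\sum_{a\le b}N_{ab}\,\phi(\bar A^\ell_{ab}),\qquad \phi(p)=p\log p+(1-p)\log(1-p).$$
We use the weighted loss of [16] over all layers, scaled by the true $\rho_\ell$ as in their oracle estimator:
$$\mathrm{WMSE}(z)=\sum_{\ell=1}^Lw_\ell\binom n2^{-1}\sum_{i<j}\Big\{\bar A^\ell_{z_iz_j}/\rho_\ell-f^\ell(\xi_i,\xi_j)\Big\}^2 .$$

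## 3. Method

**Algorithm 1** (Label swapping at inverse temperature $\beta$).

1. Input the layers, a bandwidth $h$, a labelling $z_0$ and $\beta\in[0,\infty]$.
2. Let $\mathcal S$ be the set of layers whose observed edge density $\hat\rho_\ell$ is at least $\lambda^2/h$.
3. Given $z_t$, exchange the labels of a uniformly chosen pair of vertices to obtain $z'$.
4. Set $z_{t+1}=z'$ with probability $\min\{1,e^{\beta(\mathcal L(z')-\mathcal L(z_t))}\}$, and $z_{t+1}=z_t$ otherwise. For $\beta=\infty$, accept exactly when $\mathcal L$ increases.
5. Compute the histogram of every layer from the final labelling.

Layers outside $\mathcal S$ borrow their labels from the others. When $\mathcal S=[L]$ and $\beta=\infty$, this is the greedy search of [16]. The natural scale for the inverse temperature is
$$\theta=\beta nL\bar\rho .$$

## 4. Theoretical study

### 4.1 Main results

Fix $\alpha\in(0,1]$, $M>0$ and $\Lambda\ge4$.

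**Condition 1.** We assume:

i) $h$ divides $n$, and $1\le L\le n^4$;

ii) $|f^\ell(x,y)-f^\ell(x',y)|\le M|x-x'|^\alpha$ for all $\ell,x,x',y$;

iii) $\Lambda^{-1}\le f^\ell\le\Lambda$ and $\rho_\ell f^\ell\le1-\Lambda^{-1}$ for all $\ell$.

**Theorem 1** (Consistency from every start). *There are $\varepsilon_0,C>0$, depending only on $(\alpha,M,\Lambda)$, with the following property. Assume Condition 1 and*
$$\varepsilon:=\lambda^2\max\Big\{\frac h\theta,\ \frac{\theta}{h^2\bar\rho},\ \frac{\theta}{k^{\alpha/2}}\Big\}\le\varepsilon_0 .$$
*With probability at least $1-C\varepsilon$, the network is such that, for every $z_0$, every $t\ge n^{25}$ and every random labelling $\hat z$ with $\mathcal L(\hat z)\ge\mathcal L(z_t)$,*
$$\mathbb E\,\mathrm{WMSE}(\hat z)\le C\varepsilon^{\alpha/(2\alpha+1)} .$$
*The expectation is over the randomness of the search.*

Suppose that $h=n^{\gamma+o(1)}$ and $\bar\rho\ge n^{-b}$, where $0\le b<\gamma<\alpha/(\alpha+2)$. Then $\theta=hn^{\delta}$, for small fixed $\delta>0$, gives an error that decays polynomially. Individual layers may be arbitrarily sparse, and $L=1$ is allowed. Regular graphons are included. So are blockmodels with boundedly many blocks that satisfy iii), since each block can be placed at a single point.

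**Remark 1.** The labelling $\hat z$ may be $z_t$, the best labelling visited, or the result of finishing with the greedy search. It may also be the best outcome over several temperatures, so the temperature can be chosen without knowing $\alpha$.

### 4.2 The critical bandwidth

**Theorem 2** (Traps). *Fix $\gamma\in(0,1)$ and $\delta>0$, and let $n\to\infty$ with $h=n^{\gamma+o(1)}$ dividing $n$. In each case below there is $c>0$ such that, with probability tending to one, $\mathrm{WMSE}(z_t)\ge c$ for all $t\le\exp(n^c)$.*

*i) High temperature: $\theta\le n^{-\delta}\min(h,\sqrt n)$. Here $L\le n^4$ is arbitrary, and every layer has $\rho_\ell=1/2$ and $f^\ell(x,y)=1+\frac12\min(M,1)(2x-1)(2y-1)$. The positions are independent and uniform, and $z_0$ is uniform.*

*ii) Low temperature: $\theta\ge n^{\delta}\max(k^{\alpha/2},k^\alpha/h)$, possibly infinite. Here $h$ is even, $L=n^4$ and $\rho_\ell=1/2$. The common graphon, the positions and $z_0$ are suitably chosen for each $n$, subject to Condition 1.*

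Part i) shows that the requirement $\theta\gg h$ in Theorem 1 is sharp in its exponent. Part ii) applies to the greedy search for every $\gamma$.

**Corollary 1** (Critical bandwidth). *Let $h=n^{\gamma+o(1)}$ be even, with $\gamma\in(0,1)$, and consider all models satisfying Condition 1 with $\bar\rho\ge1/2$.*

*i) If $\gamma<\alpha/(\alpha+2)$, some sequence $\theta_n$ makes $\mathrm{WMSE}(z_t)\to0$ in probability at $t=n^{25}$, uniformly over models and starts.*

*ii) If $\gamma>\alpha/(\alpha+2)$, every sequence $\theta_n\in[0,\infty]$ admits models and starts for which, with probability tending to one, $\mathrm{WMSE}(z_t)\ge c$ for all $t\le\exp(n^c)$, for some $c>0$.*

Part i) follows from Theorem 1. In part ii), both $h$ and $\sqrt n$ exceed $k^{\alpha/2}$ by a power of $n$. For small $\delta$, the two cases of Theorem 2 therefore cover all $\theta$.

**Remark 2.** The exponent can be understood as follows. The search must be cold enough, $\theta\gg h$, to amplify the fluctuations of size $h^{-1/2}$ in the composition of a group. Those fluctuations persist only while groups can trade vertices. Among $k$ groups, one can always find two that contain the same pair of latent positions up to precision about $k^{-1/2}$. Trading between them is affordable when $\theta\ll k^{\alpha/2}$. The two requirements meet at $h=n^{\alpha/(\alpha+2)}$.

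## 5. Discussion

For dense layers, the oracle bandwidth of [16] has order $n^{\alpha/(\alpha+1)}$ and is supercritical. The bandwidth that balances bias and variance is thus too wide for a worst-case guarantee on the search. For Lipschitz graphons, the two scales are $n^{1/2}$ and $n^{1/3}$.

The results have several limitations. The running time in Theorem 1 is not optimized, and its error bound is much slower than those of spectral estimators [21]. The theorem needs $h\bar\rho\to\infty$, and we do not know whether this is necessary. The low-temperature trap uses many layers, chosen positions and a chosen start. It does not show that the spectral initialization of [16] fails, and we have not proved it for a single layer. Finally, at subcritical bandwidths in dense networks, the behaviour for $\theta$ between $\min(h^2,k^{\alpha/2})$ and $k^\alpha/h$ remains open.

---

# Supplementary Material

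## A. Notation

Except in Section B.2, we work under the hypotheses of Theorem 1 with $\varepsilon_0$ small, and the constants $c,C$ depend only on $(\alpha,M,\Lambda)$. The definition of $\varepsilon$ gives
$$\frac1{h\bar\rho}\le\frac{\varepsilon^2}{\lambda^4},\qquad h\le\frac{\varepsilon\theta}{\lambda^2},\qquad \theta^2\le\frac{\varepsilon^2k}{\lambda^4},\qquad n^{-5}\le\beta\le\frac1{Lh}. \tag{A.1}$$
In particular, $n$ is large and $h^3\le n$. Put $\varepsilon_*=\varepsilon^{\alpha/(2\alpha+1)}$.

Let $W^\ell=A^\ell-\mathbb EA^\ell$ and $W^\ell_i(b)=\sum_{j:z_j=b}W^\ell_{ij}$. Bars denote block averages over distinct vertex pairs. Define
$$\Phi^\ell_{ab}=\phi'(\bar A^\ell_{ab})-\log\rho_\ell,\qquad \Phi^{\circ\ell}_{ab}=\phi'(\bar p^\ell_{ab})-\log\rho_\ell .$$
After Lemma C.1, we fix a network satisfying its conclusions, and sums over $\ell$ run over $\mathcal S$. For vectors indexed by layers, $\langle u,v\rangle=\sum_\ell w_\ell u^\ell v^\ell$ and $|u|^2=\langle u,u\rangle$. We often use $\sum_\ell w_\ell/\rho_\ell\le1/\bar\rho$. Put $F(i,j)=(f^\ell(\xi_i,\xi_j))_\ell$ and
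$$\mathcal B(z)=n^{-2}\sum_{i<j}|F(i,j)-\bar F_{z_iz_j}|^2 .$$

**Types.** Let $K$ and $K_0$ be the least powers of two that are at least $\theta^{1/\alpha}$ and $\varepsilon^{-1/(4\alpha+2)}$, respectively. Then $K_0\le K$ and $K^2\le4\varepsilon^2k/\lambda^4$. The *type* $T(i)$ is the index of the dyadic interval of length $1/K$ containing $\xi_i$. Vertices of one type have rows of $f^\ell$ within $M/\theta$ of each other. The *coarse type* $T_0(i)$ is defined likewise with $K_0$, and $F_{uu'}=(f^\ell(u/K_0,u'/K_0))_\ell$.

**Slots.** Fix $n$ slots, divided into $k$ groups of size $h$, and let $g(r)$ be the group of slot $r$. An *arrangement* $x$ places vertex $x_r$ in slot $r$, and so defines a labelling. We run Algorithm 1 by transposing slots, starting from a uniform arrangement with labelling $z_0$. At every time, the law of the arrangement is invariant under permutations within groups.

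**Two replicas.** We use the following random objects.

1. Draw $x$ from the law $\nu$ of the chain at the time $t_0$ of Lemma C.3.
2. Given $x$, draw the array $Y$ of Lemma C.4, and put $H(x)=\sum_\ell\sum_{a\le b}E^\ell_{ab}(x)Y^\ell_{ab}$.
3. Independently, draw uniform slots $r_1,\dots,r_P$ with replacement and call them *pinned*. The number $P\in[P_0,2P_0)$, where $P_0=\lceil\varepsilon n\rceil$, is chosen in Lemma C.6. Let $\mathcal F$ be generated by $Y$ and the pairs $(r_m,x_{r_m})$.
4. Given $\mathcal F$, draw an independent copy $x'$ of $x$. The *signature* of slot $r$ is $(T(x_r),T(x'_r))$. The slot is *neutral* if the two types agree. Pinned slots are neutral.
5. For each pair of types $e<e'$, draw a uniform maximum matching between the slots with signature $(e,e')$ and those with signature $(e',e)$.

If $r$ is matched to a slot in another group, call $r$ *paired* and let $r^*$ be its partner. Otherwise put $r^*=r$. The map $\tau_r$ exchanges the contents of $r$ and $r^*$ in both replicas, and fixes $\mathcal F$ and the matching. Write $\nabla_rG=G\circ\tau_r-G$, and
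$$D_r=\nabla_r\{H(x)+H(x')\},\qquad v_r=\min(1,e^{D_r})\,\mathbf 1\{r\text{ is paired}\}.$$

Finally, we define first and second differences. For $b\notin\{g(r),g(r^*)\}$, let
$$d_r^\ell(b)=(h\rho_\ell)^{-1}\sum_{s:g(s)=b}\big(A^\ell_{x_{r^*}x_s}-A^\ell_{x_rx_s}\big),$$
and let $d_r(b)=0$ otherwise. Put
$$\varphi^u_r=\mathbf 1\{T_0(x'_r)=u\}-\mathbf 1\{T_0(x_r)=u\},\qquad \Psi_{rs}=\sum_{u,u'}F_{uu'}\varphi^u_r\varphi^{u'}_s .$$
If $r$ is paired, then $\varphi_r$ changes sign under $\tau_r$. It is unchanged by $\tau_s$ when $s\notin\{r,r^*\}$.

## B. Proofs of the main results

### B.1 Proof of Theorem 1

By Lemmas C.2 and C.3, it suffices to prove $\mathbb E\mathcal B(x)\le C\varepsilon_*$. Indeed, those lemmas then give
$$\mathbb E\{\mathcal L_0-\mathcal L(\hat z)\}\le \mathbb E\{\mathcal L_0-\mathcal L(z_{t_0})\}+n\lambda/\beta\le Cn^2L\bar\rho\,\varepsilon_*,$$
and a second use of Lemma C.2 bounds $\mathbb E\,\mathrm{WMSE}(\hat z)$.

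Let $\Gamma_r(j)=F(x'_r,j)-F(x_r,j)$. Take slots $s\ne s'$ in one group. Let $\psi$ be either $F(\cdot,j)$ for a fixed $j$, or $\Gamma_r$ with $g(r)\neq g(s)$. The probability that $s$ or $s'$ is pinned is $O(\varepsilon)$. If neither is pinned, exchanging $x_s$ and $x_{s'}$ preserves the joint law of $(x,x')$ and does not change $\psi$. The triangle inequality through $\psi(x'_s)$ therefore gives
$$\mathbb E|\psi(x_s)-\psi(x_{s'})|^2\le4\,\mathbb E|\psi(x_s)-\psi(x'_s)|^2+C\varepsilon. \tag{B.1}$$

Let $\Pi$ be the projection that averages within groups. By symmetry of $F$, we have $\mathcal B\le n^{-2}\|F-\Pi F\Pi\|_F^2\le2n^{-2}\|F-\Pi F\|_F^2$. Writing within-group variances as averages of squared differences and applying (B.1) with $\psi=F(\cdot,j)$, we obtain
$$\mathbb E\mathcal B(x)\le C\varepsilon+Cn^{-2}\sum_{r,j}\mathbb E|\Gamma_r(j)|^2 .$$
Now split $\Gamma_r$ into its group means $\bar\Gamma_r(b)$ and its variation within groups. Applying (B.1) with $\psi=\Gamma_r$ gives
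$$\mathbb E\mathcal B(x)\le C\varepsilon+\frac C{nk}\sum_{r,b}\mathbb E|\bar\Gamma_r(b)|^2+\frac C{n^2}\sum_{r,s}\mathbb E|\Gamma_r(x'_s)-\Gamma_r(x_s)|^2. \tag{B.2}$$

By Lemma C.6, the slots that are not neutral and have $v_r<c$ contribute $O(\varepsilon^{3/4})$ to these sums. If $r$ is neutral, then $|\Gamma_r|\le M/\theta$. If $r$ is paired and $b\notin\{g(r),g(r^*)\}$, then
$$\bar\Gamma^\ell_r(b)=d^\ell_r(b)-\{W^\ell_{x_{r^*}}(b)-W^\ell_{x_r}(b)\}/(h\rho_\ell)+O(1/\theta).$$
By (C.3), the noise term has average squared norm $O(1/(h\bar\rho))$. Lemma C.7 now bounds the first sum in (B.2) by $C\varepsilon^{3/4}$.

In the second sum, $\Gamma_r(x'_s)-\Gamma_r(x_s)=\Psi_{rs}+O(K_0^{-\alpha})$, and $\Psi_{rs}=0$ if either slot is neutral. Lemma C.8 bounds this sum by $C\varepsilon_*$. ∎

### B.2 Proof of Theorem 2

Constants here may also depend on $\gamma$ and $\delta$. In both examples, $\mathcal S=[L]$ with probability tending to one, and $\beta L=2\theta/n$.

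**Part i).** Decreasing $\delta$ if necessary, assume that $\theta_0=n^{-\delta}\min(h,\sqrt n)\to\infty$. Let $\bar u_a$ be the mean of $2\xi_i-1$ over group $a$, and put $Q(z)=k^{-1}\sum_a\bar u_a^2$. The proof of (C.3) gives $\sum_{a\le b}N_{ab}(\bar W^\ell_{ab})^2\le C(k^2+n\lambda)$ for all $z$ and $\ell$, with probability tending to one. Since $0\le\phi(p)+\log2\le4(p-1/2)^2$,
$$0\le\mathcal L(z)+L\tbinom n2\log2\le4\sum_\ell\sum_{a\le b}N_{ab}(\bar A^\ell_{ab}-\tfrac12)^2\le CL(n^2Q^2+k^2+n\lambda). \tag{B.3}$$

Let $\mu$ be the uniform law on labellings, and put $Q_0=c_0/\theta_0$ for a small constant $c_0$. For fixed $z$, the $\bar u_a$ are independent and $\mathbb E\exp(h\bar u_a^2/4)\le\sqrt2$. Also $k=o(nQ_0)$. By Markov's inequality, $\mu(Q\ge Q_0)\le e^{-nQ_0/8}$ with probability tending to one.

The maximal density of the chain with respect to its stationary law cannot increase. Hence $\mathbb P(z_t=z)\le\mu(z)\exp\{\beta(\mathcal L(z)-\min\mathcal L)\}$. On $\{Q\le2Q_0\}$, the exponent is at most
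$$C\theta_0(nQ_0^2+k/h+\lambda)\le nQ_0/16$$
by (B.3), if $c_0$ is small. So $\mathbb P(Q_0\le Q(z_t)\le2Q_0)\le e^{-nQ_0/16}$ for every $t$. A swap changes $Q$ by at most $8/n$. A union bound shows that $Q(z_t)<Q_0$ for all $t\le e^{\sqrt n}$, with probability tending to one. By (B.3), the fitted probabilities are then $1/2+o(1)$ in mean square, while the true probabilities are not.

**Part ii).** *Construction.* Take a large fixed integer $d$, and put $D=2d-1$ and $R=2^{d+1}$. Choose a prime $q$ with $k\le q^D\le Ck$. For $d$ large, $q^4\le\min(h,k)$ and $q^3\le n^{\delta/2}$. For $l\in\mathbb Z_R$, let
$$I_l=\{l+2^j-1:0\le j<d\}\subset\mathbb Z_R .$$
The nonzero differences $2^j-2^{j'}$ are distinct modulo $R$, so $|I_l\cup I_{l'}|\ge D$ for $l\ne l'$. A *codeword* $v\in\mathbb F_q^R$ lists the values at $0,\dots,R-1$ of a polynomial of degree less than $D$. This is the Reed–Solomon code, in which distinct codewords agree in fewer than $D$ places.

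We describe the vertices through their groups in $z_0$.

- There are $\lfloor k/2\rfloor$ *code groups*, with distinct codewords. Each has parts $l\in\mathbb Z_R$ of sizes $h_l\ge h/(2R)$, the same for all code groups, with $h_{2j}=h_{2j+1}$. A vertex in part $l$ of the group with codeword $v$ has *kind* $(l,v|_{I_l})$.
- Each remaining *anchor group* consists of vertices of a single kind $(m,e)\in\mathbb Z_R\times\mathbb F_q$. Each such kind has $\Theta(k/q)$ groups.

For small constants $c_1,c_2$, put
$$\omega=c_1q^{-\alpha},\qquad\eta=c_1q^{-\alpha d},\qquad\zeta=\min(\omega/2,c_2h\eta)\ge\eta .$$
All edge probabilities equal $1/2$, apart from the following additions:

- $c_1(-1)^{l+l'}$ between code vertices in parts $l$ and $l'$;
- $\omega$ between anchors of the same kind;
- $\zeta$ between a code vertex of kind $(l,v|_{I_l})$ and the anchors $(l,v_l)$;
- $\eta$ between that vertex and the anchors $(m,v_m)$, for $m\in I_l\setminus\{l\}$.

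Place each kind at one point of $[0,1]$. Give the anchors and the $R$ parts separate intervals, at distance at least $c$ from one another. Keep distinct anchor kinds, and distinct values of $v_l$ within part $l$, at distance at least $c/q$. Keep all kinds at distance at least $cq^{-d}$. At these three scales, rows of $p$ differ by at most $2c_1$, $\omega$ and $\eta$, respectively. For small $c_1$, the McShane extension of $2p$, truncated and symmetrized, therefore satisfies Condition 1.

Let $\mathcal T$ be the set of labellings in which every group has the same numbers of each kind as in $z_0$. On $\mathcal T$, a block between two code groups has equally many probabilities $1/2+c_1$ and $1/2-c_1$. Thus $\mathrm{WMSE}\ge c$ throughout $\mathcal T$.

Put $\Delta_0=n\zeta\eta/q$. Since $\eta^2\ge c(kq)^{-\alpha}$, we have $\Delta_0\to\infty$ and $\theta\Delta_0/n\ge cn^{\delta/2}$. We claim that every swap leaving $\mathcal T$ lowers $\mathbb E\mathcal L/L$ by at least $c\Delta_0$. Such a swap exchanges a vertex $i$ in a group $a$ with a vertex $j$ of another kind in a group $b\ne a$. We use the bound
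$$0\le N\,\mathbb E\phi(\bar A)-N\phi(\bar p)\le C, \tag{B.4}$$
which holds in every block because its middle term is at most $CN\operatorname{Var}\bar A$.

*Swaps involving an anchor.* Suppose that $i$ is an anchor. For a group $b'\notin\{a,b\}$, let $y_{b'}$ be the mean edge probability from $j$ to $b'$, minus that from $i$ to $b'$. By (B.4) and Taylor's theorem, the blocks $(a,b')$ and $(b,b')$ together change by
$$hy_{b'}\{\phi'(\bar p_{ab'})-\phi'(\bar p_{bb'})\}+O(1).$$
The main term is never positive:

- If $b'$ is a code group, then $y_{b'}=\bar p_{bb'}-\bar p_{ab'}$.
- If $b'$ is an anchor group not of the kind of $i$, then $y_{b'}\ge0$ and $\bar p_{ab'}=1/2\le\bar p_{bb'}$.
- For the $\Theta(k/q)$ groups of the kind of $i$, the main term is at most $-ch\omega^2$.

The three blocks within $a\cup b$ change by $O(h)$. The total change is at most $-cn\omega^2/q+C(k+h)\le-c\Delta_0$.

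*Swaps of two code vertices.* Let $i,j$ lie in parts $l,l'$ of groups with codewords $v\ne v'$. There is $m\in I_l\cup I_{l'}$ with $v_m\ne v'_m$. For $l=l'$ this holds because the kinds differ, and for $l\neq l'$ because $|I_l\cup I_{l'}|\ge D$.

The edge counts from $a$ and $b$ to other code groups keep their distributions. The blocks within $a\cup b$ have $\bar p=1/2+O(1/h)$ before and after the swap, so they change by $O(1)$.

For a block between a code group and an anchor group, write $G(y_1,\dots,y_h)=h^2\,\mathbb E\phi(\bar A)$, where $1/2+y_1,\dots,1/2+y_h$ are the probabilities in its rows. The function $G$ is symmetric. Its mixed derivative $\partial_1\partial_2G$ is $h^2$ times the expected second difference of $E\mapsto h^2\phi(E/h^2)$, evaluated at a sum of $h^2-2$ Bernoulli variables with means in $[1/4,3/4]$. By Hoeffding's inequality, $4\le\partial_1\partial_2G\le C$.

An anchor group of kind $(m,e)$ contributes the change
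$$G(y_j,\mathbf y_a)-G(y_i,\mathbf y_a)+G(y_i,\mathbf y_b)-G(y_j,\mathbf y_b),$$
where $\mathbf y_a$ and $\mathbf y_b$ list the other $h-1$ rows of the two groups. There are three cases.

- If $e\notin\{v_m,v'_m\}$, the change is zero.
- If $e=v_m=v'_m$, the two groups have the same multiset of rows. The change is then zero or a second difference of size at most $C\zeta^2$.
- If $e=v_m\ne v'_m$, then $y_j=0$ and $\mathbf y_b=0$, while the entries of $\mathbf y_a$ sum to at least $ch\zeta$. The change is at most $-cy_ih\zeta$, and $y_i\ge\eta$ when $m\in I_l$. The case $e=v'_m\neq v_m$ is symmetric.

The total change is at most $(k/q)(C\zeta^2-ch\zeta\eta)+C$. For small $c_2$ this is at most $-c\Delta_0$, which proves the claim.

One edge changes $\mathcal L$ by $O(\lambda)$. Since $L=n^4$, the bounded differences inequality and a union bound give $|\mathcal L(z)-\mathbb E\mathcal L(z)|\le L$ for all $z$, with probability tending to one. Each step then leaves $\mathcal T$ with probability at most $\exp(-c\beta L\Delta_0)\le\exp(-cn^{\delta/2})$. ∎

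## C. Lemmas for proofs of main results

### C.1 The network and the chain

**Lemma C.1** (Noise). *With probability at least $1-C\varepsilon$, the following hold for all labellings $y,z$, all groups $a,b$ and all $u,u'\in[-1,1]^n$.*

*First, $L^{-1}\sum_{\ell=1}^L\hat\rho_\ell/\rho_\ell\le1/\varepsilon$, and every layer satisfies*
$$\textstyle\sum_{y_i=a,z_j=b}A^\ell_{ij}\le C(h^2\rho_\ell+h\lambda). \tag{C.1}$$
*Second, $h\rho_\ell\le C\lambda^2$ for $\ell\notin\mathcal S$, and $h\rho_\ell\ge c\lambda^2$ for $\ell\in\mathcal S$. Third, omitting the index $\ell\in\mathcal S$,*
$$c\rho\le\bar A_{ab}\le\min(C\rho,1-c), \tag{C.2}$$
$$\sum_{a,b}\Big(\sum_{y_i=a,z_j=b}u_iu'_jW_{ij}\Big)^2\le Cn^2\rho,\qquad\sum_{i,b}W_i(b)^2\le Cn^2\rho, \tag{C.3}$$
$$\Big|\sum_{i,j}u_iW_{ij}\Phi_{y_iz_j}(z)\Big|\le C\big(\sqrt{n^3\rho\lambda}+k^2\big). \tag{C.4}$$
*The last bound also holds with $\Phi^\circ$ in place of $\Phi$.*

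*Proof.* The first assertion is Markov's inequality. By Bernstein's inequality and a union bound, the edge count between any two sets of $h$ vertices is within $C(\sqrt{h^3\rho\lambda}+h\lambda)$ of its mean. This gives (C.1), the assertions about $\mathcal S$, and (C.2).

For (C.3) and (C.4), convexity reduces $u,u'$ to sign vectors, leaving $e^{O(n\lambda)}$ choices in all. A convex $\kappa$-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $t$ with probability at most $e^{-t^2/(2\kappa^2)}$ [3, Theorem 6.10]. The square root of either sum in (C.3) is such a function, with $\kappa\le2h$ and mean $O(n\sqrt\rho)$. It is therefore uniformly at most $C(n\sqrt\rho+h\sqrt{n\lambda})$. This proves (C.3), because $h^2\lambda\le n\rho$.

Bernstein's inequality gives (C.4) for $\Phi^\circ$, which is bounded and nonrandom. Finally, $|\Phi-\Phi^\circ|\le C|\bar W|/\rho$. By Cauchy–Schwarz and (C.3), replacing $\Phi^\circ$ by $\Phi$ costs at most $Ck^2$. ∎

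Summing the right side of (C.4) over layers, we have by (A.1)
$$\beta\sum_\ell\big(\sqrt{n^3\rho_\ell\lambda}+k^2\big)\le n\theta\Big(\sqrt{\frac{\lambda}{n\bar\rho}}+\frac1{h^2\bar\rho}\Big)\le C\varepsilon n. \tag{C.5}$$

**Lemma C.2** (Likelihood and bias). *There is $\mathcal L_0$, not depending on $z$, such that for all $z$,*
$$c\mathcal B(z)-C\varepsilon\le\frac{\mathcal L_0-\mathcal L(z)}{n^2L\bar\rho}\le C\mathcal B(z)+C\varepsilon,\qquad\mathrm{WMSE}(z)\le C\mathcal B(z)+C\varepsilon .$$

*Proof.* Let $\mathrm{kl}$ be the Bernoulli divergence. The log-likelihood of one layer equals
$$\sum_{i<j}\big\{\phi(p_{ij})+W_{ij}\log\rho-\mathrm{kl}(p_{ij},\bar p_{z_iz_j})+W_{ij}\Phi^\circ_{z_iz_j}\big\}+\sum_{a\le b}N_{ab}\,\mathrm{kl}(\bar A_{ab},\bar p_{ab}).$$
The first two terms do not depend on $z$, and $\mathrm{kl}(p,\bar p)\asymp(p-\bar p)^2/\rho$. The last sum is $O(k^2)$ by (C.3). The first claim follows from (C.4) and (C.5).

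By (C.3), the layers in $\mathcal S$ contribute at most $C\mathcal B+C/(h^2\bar\rho)$ to the WMSE. In the other layers, $\bar A$ and $p$ are $O(\lambda^2/h)$. These layers contribute at most
$$\frac{C\lambda^2}{hL\bar\rho}\sum_{\ell=1}^L\Big(\frac{\hat\rho_\ell}{\rho_\ell}+1\Big)\le C\varepsilon .\qquad∎$$

**Lemma C.3** (Approximate detailed balance). *Let $\mathsf M_\tau$ be the Metropolis kernel that always proposes the transposition $\tau$. There is $t_0<n^{25}$ such that the law $\nu$ of the arrangement at time $t_0$ satisfies $\|\nu\mathsf M_\tau-\nu\|_1\le n^{-10}$ for every $\tau$. Moreover, $\mathbb E\mathcal L(z_t)\ge\mathbb E\mathcal L(z_{t_0})-n\lambda/\beta$ for all $t\ge t_0$.*

*Proof.* Let $\pi\propto e^{\beta\mathcal L}$, let $\nu_t$ be the law at time $t$, and put $\mathcal K_t=\mathrm{KL}(\nu_t\|\pi)$. This sequence is nonincreasing, and $\mathcal K_0\le n\lambda+\beta Ln^2\le2n^2$. Choose $t_0$ with $\mathcal K_{t_0}-\mathcal K_{t_0+1}\le2n^{-23}$.

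The law $\nu_{t_0+1}$ is the average of the $\nu\mathsf M_\tau$. Hence
$$\operatorname{avg}_\tau\mathrm{KL}(\nu\mathsf M_\tau\|\nu_{t_0+1})=\operatorname{avg}_\tau\mathrm{KL}(\nu\mathsf M_\tau\|\pi)-\mathcal K_{t_0+1}\le2n^{-23}.$$
Pinsker's inequality gives $\sum_\tau\|\nu\mathsf M_\tau-\nu_{t_0+1}\|_1^2\le2n^{-21}$. For a transposition within a group, $\nu\mathsf M_\tau=\nu$, so the first claim follows from the triangle inequality.

For the second claim, $\mathcal K_t$ is a constant minus $\beta\mathbb E\mathcal L(z_t)$ minus the entropy of $\nu_t$, and that entropy lies in $[0,n\lambda]$. ∎

### C.2 Linearization and two replicas

**Lemma C.4** (Stable linearization). *There is a product measure $\mathsf m$ on arrays $Y=(Y^\ell_{ab})$, with $\ell\in\mathcal S$ and $Y^\ell_{ab}=Y^\ell_{ba}$, such that $e^{H(x)-\beta\mathcal L(x)}\,\mathsf m(dY)$ is a probability measure for every $x$. Under this measure, the entries with $a\le b$ are independent, have means $\beta\Phi^\ell_{ab}(x)$, and satisfy $\mathbb E|Y^\ell_{ab}|\le C\beta\lambda$.*

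*Put $\tilde Y=Y-\beta\Phi(x)$. For a fixed array $\mathsf c$ with entries $O(h)$, let $V(\mathsf c)=\beta\sum_{\ell,a\le b}(\mathsf c^\ell_{ab})^2/(h^2\rho_\ell)$. With probability at least $1-n^{-10}$,*
$$\Big|\sum_{\ell,a\le b}\mathsf c^\ell_{ab}\tilde Y^\ell_{ab}\Big|\le C\sqrt{\lambda V(\mathsf c)}+1. \tag{C.6}$$
*Call $x$* typical *for $Y$ if (C.6) holds for $\mathsf c=E(\tau x)-E(x)$ for every transposition $\tau$, and if, for all indices,*
$$\Big|\sum_\ell A^\ell_{ij}Y^\ell_{ab}\Big|\le\frac Ch,\qquad\Big\|\sum_\ell w_\ell F^\ell_{uu'}\tilde Y^\ell\Big\|_{\rm op}\le C\beta k\sqrt{\frac\lambda{\theta h}}. \tag{C.7}$$
*Then $x$ is typical with probability at least $1-1/n$.*

*Proof.* There is a totally skewed 1-stable law with Laplace transform $\exp(\beta s\log s)$ for $s\ge0$ [15, Proposition 1.2.12]. Its Lévy density is $\beta y^{-2}$ on $(0,\infty)$.

For a block with $N$ pairs, take two independent variables $X,X'$ with this law, weight their joint law by $e^{-NX'}$, and map it to $X'-X-\beta\log\rho$. The resulting measure has exponential moments
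$$\exp\{\beta E\log E+\beta(N-E)\log(N-E)-\beta E\log\rho\},\qquad0\le E\le N .$$
Up to a constant factor, this is $\exp\{\beta N\phi(E/N)-\beta E\log\rho\}$. The total edge count in each layer does not depend on $x$, so a constant multiple of the product of these measures serves as $\mathsf m$.

Differentiating in $E$ gives the means. Together with (C.2), it also gives
$$\log\mathbb Ee^{t\tilde Y^\ell_{ab}}\le C\beta t^2/(h^2\rho_\ell)\qquad\text{for }|t|\le ch^2\rho_\ell. \tag{C.8}$$
Each entry is infinitely divisible, with no Gaussian part and with Lévy density at most $\beta y^{-2}e^{-|y|}$. Its jumps of size at most $\beta$ have variance at most $2\beta^2$. Its larger jumps have total absolute mean at most $C\beta\lambda$. This proves the bound on $\mathbb E|Y^\ell_{ab}|$.

Since $h\rho_\ell\ge c\lambda^2$, Chernoff's bound and (C.8) give (C.6). For the first bound in (C.7), use the coefficients $hA^\ell_{ij}$ on the single block $(a,b)$. They have $V\le C\beta Lh/\lambda^2\le C/\lambda^2$, and the mean contributes at most $C\beta Lh\le C$.

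For the second bound, put $\sigma=k/(\theta h)$. By (C.8), the entries of $\beta^{-1}\sum_\ell w_\ell F^\ell_{uu'}\tilde Y^\ell$ have cumulant generating functions at most $C\sigma t^2$ for $|t|\le c/\sigma$. For independent symmetric random matrices $X_m$ and $t>0$, [19, Theorem 3.6] states that
$$\mathbb P\Big\{\lambda_{\max}\Big(\sum X_m\Big)\ge y\Big\}\le e^{-ty}\operatorname{tr}\exp\Big(\sum\log\mathbb Ee^{tX_m}\Big).$$
With one matrix for each pair $a\le b$, the right side is at most $k\exp(-ty+Ck\sigma t^2)$. Take $t=\sqrt{\lambda/(k\sigma)}$ and $y=C\sqrt{k\sigma\lambda}$, and apply this to both signs. A union bound completes the proof. ∎

Let $\mathcal O_{rs}$ be the event that $r$ and $s$ are paired and $s\notin\{r,r^*\}$. Put $J_{rs}=\min(1,|\nabla_rD_s|)\mathbf 1_{\mathcal O_{rs}}$, which is symmetric in $r,s$.

**Lemma C.5** (Reversibility of simultaneous swaps). *Let $G$ be a function of $\mathcal F,x,x'$ and the matching, with $|G|\le1$. Then*
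$$|\mathbb E[v_r\nabla_rG]|\le C/n. \tag{C.9}$$
*If $G$ vanishes off $\mathcal O_{rs}$, then*
$$\mathbb E[v_rv_sG]=\tfrac14\mathbb E\big[v_rv_s(G+G\circ\tau_r+G\circ\tau_s+G\circ\tau_r\tau_s)\big]+O(n^{-1}+\mathbb EJ_{rs}). \tag{C.10}$$
*Moreover, $\mathbb EJ_{rs}\le C/h$ and $\sum_{r,s}\mathbb EJ_{rs}\le C\varepsilon k^2$.*

*Proof.* Fix a transposition $\tau$, and work on the event that its two slots are unpinned. Let $\mu$ be the law of $x$ given $\mathcal F$, and put $\Delta=H(\tau x)-H(x)$ and
$$\iota=\sum_x\big|\mu(x)\min(1,e^\Delta)-\mu(\tau x)\min(1,e^{-\Delta})\big|.$$
With $\nu'=\nu e^{-\beta\mathcal L}$, Lemmas C.3 and C.4 give
$$\mathbb E\iota\le\sum_x|\nu'(x)-\nu'(\tau x)|\int\min\{e^{H(x)},e^{H(\tau x)}\}\,d\mathsf m\le\|\nu\mathsf M_\tau-\nu\|_1\le n^{-10}.$$
Note also that $\mu(\Delta>2\lambda)\le n^{-2}+\iota$.

Let $\Delta'$ be the corresponding change for $x'$, and put $D=\Delta+\Delta'$. Consider
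$$\sum_{x,x'}\big|\mu(x)\mu(x')\min(1,e^D)-\mu(\tau x)\mu(\tau x')\min(1,e^{-D})\big|. \tag{C.11}$$
The set where $|\Delta|,|\Delta'|\le4\lambda$ is invariant under $\tau$. On this set, each summand is at most
$$|\mu(x)-e^{-\Delta}\mu(\tau x)|\,\mu(x')+e^{-\Delta}\mu(\tau x)\,|\mu(x')-e^{-\Delta'}\mu(\tau x')|,$$
and these sum to at most $2n^8\iota$. Off the set, either $\max(\Delta,\Delta')>2\lambda$ or $D<-2\lambda$, so the remaining sum is at most $C(n^{-2}+\iota)$. Thus (C.11) has expectation $O(n^{-2})$.

The map $\tau_r$ exchanges the signatures of two matched slots. It therefore preserves the number of slots with each signature, and the conditional probability of the matching. Summing (C.11) over the possible partners of $r$ proves (C.9).

Apply (C.9) to $v_sG$, and use $|\nabla_rv_s|\le J_{rs}$ on $\mathcal O_{rs}$. This shows that replacing $G$ by $G\circ\tau_r$ changes $\mathbb E[v_rv_sG]$ by $O(n^{-1}+\mathbb EJ_{rs})$. The same holds for $\tau_s$, which proves (C.10).

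Finally, $\nabla_rD_s$ is a signed sum of 32 terms $\sum_\ell A^\ell_{ij}Y^\ell_{ab}$. In each term, $i$ occupies $r$ or $r^*$, $j$ occupies $s$ or $s^*$ in the same replica, $a\in\{g(r),g(r^*)\}$ and $b\in\{g(s),g(s^*)\}$. By (C.7), $\mathbb EJ_{rs}\le C/h$. Summed in absolute value over $r,s$, each term is at most $\sum_\ell\sum_{i,j}A^\ell_{ij}|Y^\ell_{y_iy'_j}|$ for some labellings $y,y'$. By (C.1) and Lemma C.4, its expectation is at most
$$C\sum_\ell h^2\rho_\ell\,k^2\beta\lambda\le Ck\theta h\lambda\le C\varepsilon k^2 .\qquad∎$$

**Lemma C.6** (Most slots can move). *The number $P$ can be chosen so that the expected number of slots that are not neutral and have $v_r<c$ is at most $C\varepsilon^{3/4}n$.*

*Proof.* *Step 1: most non-neutral slots are paired.* Let $\mathsf h_j$ be the conditional entropy of $x_{r_{j+1}}$ given $r_{j+1}$, $Y$ and the first $j$ pins. This sequence is nonincreasing and lies in $[0,\lambda]$. Put $m=\lceil K\sqrt{P_0/\lambda}\rceil$. By telescoping, some $P\in[P_0,2P_0)$ has $\mathsf h_P-\mathsf h_{P+m}\le m\lambda/P_0$. Fix this $P$.

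Let $\sigma(e,e')$ be the sign of the number of slots with signature $(e,e')$ minus the number with signature $(e',e)$. This antisymmetric array has entropy at most $K^2$. The number of unmatched non-neutral slots is $\sum_r\sigma(T(x_r),T(x'_r))$.

Draw new uniform slots $s_1,\dots,s_m$, and put $Z_j=(x_{s_j},x'_{s_j})$. Condition all entropies on $\mathcal F$ and on these slots. By the chain rule and the conditional independence of the replicas,
$$\sum_j\mathrm{Ent}(Z_j)-\mathrm{Ent}(Z_1,\dots,Z_m)=2\sum_{j<m}(\mathsf h_P-\mathsf h_{P+j})\le2m^2\lambda/P_0 .$$
Hence the mutual informations satisfy $\sum_jI(\sigma;Z_j)\le K^2+2m^2\lambda/P_0$. By symmetry, $I(\sigma;Z_1)\le CK\sqrt{\lambda/P_0}$.

The conditional law of $Z_1$ is symmetric in its two coordinates. So $\sigma$, evaluated at the types of a conditionally independent copy of $Z_1$, has mean zero. By Pinsker's inequality, the expected fraction of unmatched non-neutral slots is at most
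$$C(K^2\lambda/P_0)^{1/4}\le C\varepsilon^{3/4}.$$
For each pair of types, at most $h$ matches are expected to fall within a group. These remove a further fraction $O(K^2/k)=O(\varepsilon^2)$.

*Step 2: both replicas have nearly the same fields.* Let $z$ be the labelling of $x$, and choose a vertex $i_e$ of each nonempty type $e$. Define
$$U_{ia}=\sum_\ell\sum_jA^\ell_{ij}Y^\ell_{az_j},\qquad\hat U_{ea}=\frac nP\sum_{j\le P}\sum_\ell p^\ell_{i_ex_{r_j}}Y^\ell_{a\,g(r_j)} .$$
The array $\hat U$ is $\mathcal F$-measurable, so it is common to both replicas. We have
$$U_{ia}-\hat U_{T(i)a}=\sum_{\ell,b}\{W^\ell_i(b)+B^\ell_i(b)\}(\beta\Phi^\ell_{ab}+\tilde Y^\ell_{ab}), \tag{C.12}$$
where
$$B^\ell_i(b)=\sum_{j\ne i:\,z_j=b}p^\ell_{ij}-\frac nP\sum_{j\le P:\,g(r_j)=b}p^\ell_{i_{T(i)}x_{r_j}} .$$
We bound the four products in (C.12). The bounds hold simultaneously with probability $1-O(1/n)$. In using (C.6), we condition on $x$ and the pinned slots, which are independent of $Y$ given $x$.

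- *$B$ with $\beta\Phi$.* Replacing $i$ by $i_{T(i)}$ and restoring the term $j=i$ costs $O(\beta nL\bar\rho/\theta)=O(1)$. By Hoeffding's inequality, the error from sampling the pins is $O(\theta\sqrt{\lambda/P})=O(1)$.
- *$B$ with $\tilde Y$.* Bernstein's inequality gives $|B^\ell_i(b)|\le C\rho_\ell\sqrt{h\lambda/\varepsilon}\le Ch$. So $\lambda V\le C\lambda^2\theta/(h^2\varepsilon)\le C$, and this term is $O(1)$ by (C.6).
- *$W$ with $\tilde Y$.* By (C.3), the corresponding values of $\lambda V$ sum over $i$ to at most $Cn\lambda\theta/(h^2\bar\rho)\le C\varepsilon n$. Outside a set of $C\varepsilon n$ vertices, this term is $O(1)$ for every $a$.
- *$W$ with $\beta\Phi$.* Take any labelling $y$ and put $a=y_i$. By (C.4) and (C.5), with a suitable sign vector $u$, the absolute values of these terms sum over $i$ to at most $C\varepsilon n$.

Thus, for every labelling $y$, we have $|U_{iy_i}-\hat U_{T(i)y_i}|\le C$ for all but $C\varepsilon n$ vertices. Apply this to $z$, and to the labelling that assigns $x_r$ to $g(r^*)$ for all $r$. Do the same for $x'$.

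*Step 3: the costs cancel.* Let $r$ be paired, with signature $(e,e')$, and put $a=g(r)$ and $b=g(r^*)$. When $x$ is typical, (C.7) gives
$$\nabla_rH(x)=U_{x_rb}-U_{x_ra}+U_{x_{r^*}a}-U_{x_{r^*}b}+O(1/h).$$
For all but $C\varepsilon n$ slots, Step 2 shows that this equals
$$\hat U_{eb}-\hat U_{ea}+\hat U_{e'a}-\hat U_{e'b}+O(1).$$
In the replica $x'$, the types $e$ and $e'$ are interchanged, so the same expression appears with the opposite sign. Therefore $D_r=O(1)$ and $v_r\ge c$. ∎

### C.3 First and second differences

**Lemma C.7** (First differences). $\ \mathbb E\,(nk)^{-1}\sum_{r,b}v_r|d_r(b)|^2\le C\varepsilon$.

*Proof.* Suppose that $x$ and $\tau_rx$ are both typical for $Y$, and put $\mathsf c=E(\tau_rx)-E(x)$. By (C.2), $\Phi^\ell_{ab}$ increases with $E^\ell_{ab}$ at rate at least $c/(h^2\rho_\ell)$. Applying (C.6) at both arrangements, we obtain
$$cV(\mathsf c)\le\beta\sum_{\ell,a\le b}\mathsf c^\ell_{ab}\{\Phi^\ell_{ab}(\tau_rx)-\Phi^\ell_{ab}(x)\}\le C\sqrt{\lambda V(\mathsf c)}+2 .$$
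Thus $V(\mathsf c)\le C\lambda$. The blocks $(g(r),b)$ alone give $V(\mathsf c)\ge(\theta/h)\,k^{-1}\sum_b|d_r(b)|^2$. So $k^{-1}\sum_b|d_r(b)|^2\le Ch\lambda/\theta\le C\varepsilon$.

By (C.9) and Lemma C.4, the expectation of $v_r$ on the event that either arrangement is atypical is $O(1/n)$. Since $|d_r(b)|\le h$, this event contributes $O(h^2/n)=O(\varepsilon)$. ∎

**Lemma C.8** (Second differences). $\ \mathbb E\,n^{-2}\sum_{r,s}v_rv_s|\Psi_{rs}|^2\le C\varepsilon_*$.

*Proof.* Let $x^Y$ be the first arrangement, in a fixed order, that is typical for $Y$, or an arbitrary fixed arrangement if there is none. Put $\Theta=\Phi(x)-\Phi(x^Y)$, which is bounded. We estimate
$$S=\mathbb E\,k^{-2}\sum_{r,s}v_rv_s\langle\Psi_{rs},\Theta_{g(r)g(s)}\rangle$$
from above and from below.

*Upper bound.* Define $e^u\in\mathbb R^k$ by $e^u_a=\sum_{g(r)=a}v_r\varphi^u_r$. The sum in $S$ equals $\sum_{u,u'}(e^u)^{\mathrm T}Z^{uu'}e^{u'}$, where $Z^{uu'}=\sum_\ell w_\ell F^\ell_{uu'}\Theta^\ell$. If $x$ is typical, then (C.7), applied at $x$ and $x^Y$, gives $\|Z^{uu'}\|_{\rm op}\le Ck\sqrt{\lambda/(\theta h)}$.

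For distinct $r,s$ in one group, apply (C.10) to $\varphi_r\cdot\varphi_s$. The four terms cancel, so $\mathbb E[v_rv_s\,\varphi_r\cdot\varphi_s]=O(1/h)$. Hence $\mathbb E\sum_u\|e^u\|_2^2\le Cn$. By Cauchy–Schwarz,
$$|S|\le CK_0\sqrt{h\lambda/\theta}+Ch^2/n\le CK_0\sqrt\varepsilon. \tag{C.13}$$

*Lower bound.* Apply (C.10) to the summands of $S$. The factor $\Psi_{rs}$ changes sign under each of $\tau_r$ and $\tau_s$, while $\Phi(x^Y)$ does not change. The four terms therefore add up to $\langle\Psi_{rs},\nabla_r\nabla_s\Phi_{g(r)g(s)}\rangle$. By Lemma C.5, the errors contribute $O(\varepsilon)$ in total.

Call $(r,s)$ *separated* if $r,r^*,s,s^*$ lie in four different groups. The terms with $s\in\{r,r^*\}$ contribute $O(n/k^2)$. There are at most $4nh$ other non-separated pairs of paired slots, and for them $|\nabla_r\nabla_s\Phi^\ell|\le C/(h\rho_\ell)$. They contribute $O(h/(k\bar\rho))$. Both quantities are $O(\varepsilon)$, so
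$$S=\mathbb E\,\frac1{4n^2}\sum_{\text{separated}}v_rv_s\langle\Psi_{rs},h^2\nabla_r\nabla_s\Phi_{g(r)g(s)}\rangle+O(\varepsilon). \tag{C.14}$$

For a matrix $X$, write $X[r,s]=X_{x_{r^*}x_{s^*}}-X_{x_{r^*}x_s}-X_{x_rx_{s^*}}+X_{x_rx_s}$. Fix a layer and a separated pair, and put $a=g(r)$ and $b=g(s)$. At the four arrangements, the count $E_{ab}$ exceeds its value at $x$ by
$$0,\qquad h\rho\,d_r(b),\qquad h\rho\,d_s(a),\qquad h\rho\{d_r(b)+d_s(a)\}+A[r,s].$$
Taylor's theorem and (C.2) give
$$h^2\nabla_r\nabla_s\Phi_{ab}=\kappa_{ab}\frac{A[r,s]}\rho+O\Big(d_r(b)^2+d_s(a)^2+\frac{A[r,s]^2}{h^2\rho^2}\Big),$$
where $\kappa_{ab}=\rho/\{\bar A_{ab}(1-\bar A_{ab})\}\in[c,C]$. By Lemma C.7 and the bound $\sum_{r,s}A[r,s]^2\le Cn^2\rho$, the remainder contributes $O(\varepsilon)$ to (C.14).

In the main term,
$$A^\ell[r,s]/\rho_\ell=\Psi^\ell_{rs}+O(K_0^{-\alpha})+W^\ell[r,s]/\rho_\ell .$$
After multiplication by $w_\ell\kappa^\ell_{ab}\Psi^\ell_{rs}$ and summation over $\ell$, the first two parts are at least $c|\Psi_{rs}|^2-CK_0^{-2\alpha}$.

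For the noise part, restore the non-separated pairs at cost $O(1/(k\bar\rho))$. Expand $\Psi_{rs}$ over the $K_0^2$ pairs $(u,u')$, and expand $W[r,s]$ into its four terms. Indexed by vertices, each resulting sum has the form
$$\sum_{a,b}\kappa_{ab}\sum_{y_i=a,\,y'_j=b}t_it'_jW_{ij},$$
with labellings $y,y'$ and vectors $t,t'\in[-1,1]^n$. By Cauchy–Schwarz and (C.3), this is $O(kn\sqrt\rho)$. The noise therefore contributes $O(K_0^2/(h\sqrt{\bar\rho}))=O(K_0^2\varepsilon^2)$.

Combining these estimates with (C.13), we conclude that
$$\mathbb E\,n^{-2}\sum_{r,s}v_rv_s|\Psi_{rs}|^2\le C\big(K_0\sqrt\varepsilon+K_0^{-2\alpha}+K_0^2\varepsilon^2+\varepsilon\big)\le C\varepsilon_* .\qquad∎$$
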